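# Sharp Computational Thresholds for Multi-Marginal Schrödinger Bridge Surrogates with Gaussian Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

2D diffusion models are often lifted to 3D by reweighting a prior $p_0$ on volumes, with one factor per slice. The ideal outcome is the multi-marginal Schrödinger bridge $P^\star$, the law closest to $p_0$ that has the prescribed slice marginals. How close can an efficient reweighting get? We determine the worst-case answer for Gaussian priors and linear renderers. Suppose the prior correlation matrix of the slices has spectrum in $[m,M]$, where $0<m<1<M$. We give a closed-form surrogate $\Pi$ with

$$\mathrm{KL}(P^\star\|\Pi)\le\frac{M-1}{M+m-1}\,\mathrm{KL}(P^\star\|p_0)$$

for any number of slices and all targets of finite relative entropy. A reverse-time sampler that sums slice scores obeys the same bound, plus score and discretization errors measured on the 2D targets alone. Conversely, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time slice-wise reweighting guarantees a smaller constant. For a white prior seen through three perpendicular stacks of slices with rational noise variance $\sigma^2>0$, the threshold is exactly $2/(2+\sigma^2)$. We also find the exact threshold for approximating $\mathrm{KL}(P^\star\|p_0)$. The upper bounds come from an inequality of Blaschke–Santaló type, and the lower bounds from a zero-knowledge coloring game.

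## 1 Introduction

Training a diffusion model on volumes is expensive, while good models of slices are readily available. A natural plan is to start from a simple prior on volumes and let the slice models correct it [1, 20]. Chen, Xu and Singh [1] proposed the multi-marginal Schrödinger bridge as the reference law for such methods. They compare it with a tempered product of slice density ratios, which they call the surrogate.

Their convergence rate rests on an alignment condition. As they point out, this condition forces the zero-noise surrogate to equal the bridge. When slices interact, there is no reason to expect that. Since the surrogate is used because the bridge is hard to compute, the underlying question is:

> How close to the bridge can an efficiently computable surrogate get, when nothing relates the two in advance?

We answer this question for Gaussian priors and linear renderers, which is how the sampler in [1] models its prior-rendered slices. The targets can be multimodal and far from the prior.

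### 1.1 The bridge and a recalibrated surrogate

After whitening, the prior is $p_0=\mathcal N(0,I_n)$ and the renderers are matrices $S_1,\dots,S_N$ with $S_iS_i^\top=I$. Every prior-induced marginal is then a standard Gaussian, written $\gamma$. Stack the renderers into $S$. The *slice correlation matrix* $R=SS^\top$ has identity diagonal blocks. Our standing assumptions on $R$ and on the targets $q_i$ are

$$mI\preceq R\preceq MI\quad\text{with } m>0,\qquad \mathrm{KL}(q_i\|\gamma)<\infty. \tag{1}$$

A law $P$ is *feasible* if $(S_i)_\#P=q_i$ for all $i$. The bridge $P^\star$ minimizes $\mathrm{KL}(P\|p_0)$ over feasible laws. We call $K=\mathrm{KL}(P^\star\|p_0)$ the *bridge cost*. It is the error we make by ignoring the slice models.

A *slice-wise reweighting* is a law of the form

$$\frac{d\Pi_\varphi}{dp_0}(\theta)\propto\exp\Big(\sum_i\varphi_i(S_i\theta)\Big). \tag{2}$$

This class contains the surrogate of [1] at every temperature and all Sinkhorn iterates. It contains the bridge whenever dual potentials exist.

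Our surrogate first corrects the means and then gives every slice the weight $1/M$. Let $\bar y_i$ be the mean of $q_i$, and set $\bar p_0=\mathcal N(S^\top R^{-1}\bar y,I_n)$. Let $r_i$ be the density of $q_i$ relative to $\mathcal N(\bar y_i,I)$. Define

$$\frac{d\Pi}{d\bar p_0}(\theta)\propto\prod_i r_i(S_i\theta)^{1/M}. \tag{3}$$

The mean correction is linear in the slices, so $\Pi$ has the form (2). Two constants appear throughout:

$$\Gamma=\frac{M+m-1}{m},\qquad \rho=1-\frac1\Gamma=\frac{M-1}{M+m-1}. \tag{4}$$

**Running example.** Take a white prior on a cubic volume and all axial, coronal and sagittal slices. Each voxel is seen three times, so the correlation matrix is singular. At noise level $\sigma>0$, replace each slice $x_i$ by $(x_i+\sigma\zeta_i)/\sqrt{1+\sigma^2}$, with independent standard Gaussian $\zeta_i$. Noise the targets in the same way and include the $\zeta_i$ in the object. We call this the *three-stack problem at level $\sigma$*. It has

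$$m=\frac{\sigma^2}{1+\sigma^2},\qquad M=\frac{3+\sigma^2}{1+\sigma^2},\qquad \Gamma=1+\frac2{\sigma^2},\qquad \rho=\frac{2}{2+\sigma^2}. \tag{5}$$

Here (1) holds whenever the clean targets have finite second moments.

### 1.2 Overview and main results

**Informal Theorem 1 (Achievable rate).** Under (1), $\mathrm{KL}(P^\star\|\Pi)\le\rho K$. A discretized reverse-time sampler satisfies the same bound, up to the errors of the 2D models (Theorems 3.1 and 3.2).

**Informal Theorem 2 (Optimality).** Fix $0<m<1<M$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm finds slice-wise reweightings with a better worst-case constant than $\rho$. The same holds within the three-stack problem, for every rational $\sigma^2>0$ (Theorem 4.1).

The two results share one explanation. Statistics of the individual slices confine $K$ to an interval whose endpoints have ratio at most $\Gamma$. The surrogate reduces the error by at least the lower endpoint. Guaranteeing more would reveal where $K$ lies in the interval, and this is NP-hard.

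Our error measure differs from that of [1]. It is relative to $K$, and it uses $\mathrm{KL}(P^\star\|\Pi)$, which is the dual gap of the bridge problem. In (5), the reference is the bridge of the noisy slices.

The **contributions** are the following. **(a) Bridge cost.** We bound $K$ within the factor $\Gamma$ by an explicit coupling (§2). **(b) Guarantees without alignment.** We analyze the surrogate and a reverse-time sampler with learned scores. The latter addresses, in our setting, a question left open in [1] (§3). **(c) Matching hardness.** We prove that $\rho$ and $\Gamma$ are exact computational thresholds (§4).

## 2 The slices determine the bridge cost up to $\Gamma$

We use the statistics

$$K_0=\tfrac12\bar y^\top R^{-1}\bar y,\qquad D_i=\mathrm{KL}\big(q_i\|\mathcal N(\bar y_i,I)\big),\qquad D=\sum_iD_i.$$

To bound $K$ from above, we need a feasible law. Let $T_i$ be the Brenier map from $\gamma$ to $q_i$. Draw $Z\sim\mathcal N(0,R)$ and set $X_i=T_i(Z_i)$. Then draw $\theta$ from $p_0$ conditioned on $S\theta=X$. We call the resulting law $P^{\mathrm B}$ the *Brenier lift*. Its slices have a Gaussian vector copula in the sense of [14].

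**Theorem 2.1 (Bridge cost).** *Under (1), the bridge exists and*

$$K_0+\frac DM\;\le\;K\;\le\;\mathrm{KL}(P^{\mathrm B}\|p_0)\;\le\;K_0+\Gamma\,\frac DM. \tag{6}$$

*Hence $\mathrm{KL}(P^{\mathrm B}\|p_0)\le\Gamma K$ and $\mathrm{KL}(P^{\mathrm B}\|P^\star)\le(\Gamma-1)K$.*

*Proof sketch.* The lower bound is the Gaussian Brascamp–Lieb inequality. For the upper bound, slice-wise maps cannot increase the mutual information among slices. What remains is a quadratic form in the displacements $T_i(Z_i)-Z_i$. Brenier maps have positive semidefinite derivatives, and this limits how negatively two centered displacements can be correlated. See Appendix B. □

**Both ends occur.** Take two scalar slices with correlation $\varrho\in(0,1)$, so that $\rho=\varrho$. If both targets are $\mathcal N(0,s^2)$, then $K\sim D/M$ as $s\to\infty$. If one of them is replaced by $\mathcal N(0,1)$, then $K\sim\Gamma D/M$. The position of $K$ in (6) thus records whether the targets can move together.

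## 3 The surrogate attains the rate $\rho$

**Theorem 3.1 (Static surrogate).** *Under (1), $\Pi$ is well defined, and every feasible $P$ satisfies*

$$\mathrm{KL}(P\|\Pi)\le\mathrm{KL}(P\|p_0)-K_0-\frac DM. \tag{7}$$

*In particular, $\mathrm{KL}(P^\star\|\Pi)\le\rho K$.*

*Proof sketch.* The weight $1/M$ makes the normalizer in (3) at most one, which gives (7). By (6), $K_0+D/M\ge K/\Gamma$. See Appendix C. □

**Why the weights should not sum to one.** The surrogate in [1] uses exponents $\beta w_i$ with $\sum_iw_i=1$. By Jensen's inequality, it lowers the error by at most $\beta\sum_iw_i[\mathrm{KL}(q_i\|\gamma)+\mathrm{KL}(\gamma\|q_i)]$. If $\beta$, $M$ and these divergences are of order one, this is an $O(1/N)$ fraction of $K$. The fraction $1/\Gamma$ removed by (3) does not depend on $N$.

**A reverse-time sampler.** Diffusion models supply denoisers, so we now give a sampler that uses them directly. Translate the problem so that $\bar p_0$ is standard and the targets are centered. For $y\sim q_i$, let $(y_t)_{t\le1}$ be a Brownian bridge from $0$ to $y$. Put

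$$v_i(t,x)=\frac{\mathbb E[y\mid y_t=x]-x}{1-t},\qquad F_i(t)=\mathbb E|v_i(t,y_t)|^2. \tag{8}$$

The field $v_i$ is the target-minus-prior score. Evaluating it takes one denoiser call at noise level $\sqrt{(1-t)/t}$.

Take estimates $\hat v_i$ and a grid $0=t_0<\dots<t_L=1$ with steps $\Delta_l$. Start at $\theta_0=0$ and iterate

$$\theta_{l+1}=\theta_l+\frac{\Delta_l}{M}\sum_iS_i^\top\hat v_i(t_l,S_i\theta_l)+\sqrt{\Delta_l}\,z_l, \tag{9}$$

where the $z_l$ are independent standard Gaussians. Let $\widehat P$ be the law of $\theta_L$, translated back. The error of the $i$th slice model is

$$\mathrm{err}_i=\frac12\sum_l\Delta_l\,\mathbb E\big|(\hat v_i-v_i)(t_l,y_{t_l})\big|^2+\frac12\sum_l\int_{t_l}^{t_{l+1}}\big(F_i(t)-F_i(t_l)\big)dt.$$

**Theorem 3.2 (Reverse-time sampler).** *Under (1), the bound (7) holds for $\widehat P$ with the additional term $\frac1M\sum_i\mathrm{err}_i$. In particular,*

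$$\mathrm{KL}(P^\star\|\widehat P)\le\rho K+\frac1M\sum_i\mathrm{err}_i.$$

*Proof sketch.* The log-likelihood ratio of the 3D chain dominates $1/M$ times the sum of the 2D log-likelihood ratios. Under a feasible law, each of the latter has a known expectation. See Appendix C. □

The discretization term vanishes with the mesh, since $F_i$ is nondecreasing and integrable. The score error is measured under the noised targets, where the 2D models are trained. We need no accuracy on the off-distribution slices that the chain may visit.

## 4 No efficient reweighting improves on $\rho$

**Setup.** A *mixture instance* consists of a rational matrix $R$ and targets that are finite mixtures of identity-covariance Gaussians, with rational weights and centers. On these instances the potentials of (3), and the scores (8), have closed forms.

An *efficient reweighting* is a randomized polynomial-time algorithm that outputs Boolean circuits for $\varphi_1,\dots,\varphi_N$. The circuits read finitely many bits of a slice and return a rational number. They may depend on the whole instance. The algorithm does not have to normalize or sample $\Pi_\varphi$, and we allow an additive error of one for rounding. A polynomial-time *sampler* outputs the slices of a draw to any polynomial number of bits.

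**Theorem 4.1 (Computational threshold).** *Fix $0<m<1<M$ and a small $\epsilon>0$. Consider mixture instances satisfying (1).*

*(a) It is NP-hard to find an interval $[x,(\Gamma-\epsilon)x]$ that contains $K$.*

*(b) Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient reweighting achieves, with probability at least $2/3$ on every instance,*

$$\mathrm{KL}(P^\star\|\Pi_\varphi)\le(\rho-\epsilon)K+1.$$

*(c) Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time sampler has, on every instance, a law $Q$ with*

$$\max_iW_2\big((S_i)_\#Q,q_i\big)\le1\qquad\text{and}\qquad\mathrm{KL}(Q\|p_0)\le(\Gamma-\epsilon)K.$$

*All three statements also hold within the three-stack problem, for every fixed rational $\sigma^2>0$ and the constants (5).*

*Proof sketch.* We encode a graph so that each target is a mixture of local 3-colorings. Randomly permuting the colors makes these mixtures independent of any global coloring, so we can write them down without solving the problem. If the graph is colorable, all slices can agree at every voxel and move along the top eigenvector of $R$. If it is far from colorable, overlapping slices are nearly uncorrelated under every coupling. The two costs have ratio close to $\Gamma$.

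For (b), we give the colorings a small mixture weight. Good potentials must then boost them by roughly their true cost, and we can read off this boost one slice at a time. See Appendix D. □

**How the bounds match.** Part (a) matches (6), and part (b) matches Theorem 3.1. Part (c) matches the Brenier lift, given access to the slice maps $T_i$. In the hard instances, all targets are the same law up to a permutation of pixels, with a bounded number of non-Gaussian pixels. The difficulty lies in combining the slices.

**Scope.** In the three-stack problem, the proofs of (a) and (b) use clean targets that need not be the slices of a single 3D law. Part (c) holds even under the promise that they are, since its proof uses the sampler's guarantee only on colorable graphs.

## 5 Related work

**Surrogates and score composition.** Formula (3) is one step of generalized iterative scaling [12], with the Hölder step size $1/N$ replaced by $1/M$. Summing scores is a standard heuristic, and in general it does not sample the product of densities [13, 26]. Theorem 3.2 compares it directly with the bridge, using Föllmer's drift [21] and a change of measure as in [7].

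**Gaussian inequalities.** The lower bound in (6) is known [6, 8]. The reverse Brascamp–Lieb inequality [4, 8, 21] gives the upper bound with $M/m$ in place of $\Gamma$. That centering improves such inequalities is the Blaschke–Santaló phenomenon. See [9, 15, 23] for two marginals, and Nakamura–Tsuji [24] and Courtade–Wang [10] for Gaussian saturation with many marginals. We need an explicit constant in terms of $(m,M)$, and we obtain it from an explicit coupling. The martingale in Lemma B.1 is the Bass martingale. Closely related entropy estimates, and martingale forms of the symmetrized Talagrand inequality, appear in [28, 29, 30].

**Hardness.** Altschuler and Boix-Adserà proved hardness of multi-marginal transport and of barycenters at inverse-polynomial accuracy [2, 3]. Recovering the parameters of a graphical model from its marginals is also hard [5]. We know of no earlier matching approximation threshold for bridges with a Gaussian prior. Our reduction takes color randomization from zero-knowledge proofs [19]. Its use in hardness of approximation comes from [17, 18], and the multi-prover format follows [16].

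## 6 Conclusions

For Gaussian priors and linear renderers, a tempered product of slice ratios needs no alignment assumption. With corrected means and weight $1/M$, it removes at least a $1/\Gamma$ fraction of the prior's error. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient slice-wise reweighting guarantees more. For three perpendicular stacks this fraction is $\sigma^2/(2+\sigma^2)$. The best worst-case guarantee is therefore strong at high noise and disappears as $\sigma\downarrow0$.

**Open questions.** Our lower bound on $\mathrm{KL}(P^\star\|\cdot)$ concerns reweightings. General samplers might do better, so we do not claim that (9) is optimal among samplers. We do not know the three-stack reweighting threshold when the targets are promised to come from one volume. It also remains open whether scores alone can give exact marginals at the factor $\Gamma$.

## A Cited tools

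We use data processing, the entropy inequality $\mathbb E_Ph\le\mathrm{KL}(P\|p)+\log\mathbb E_pe^h$, and the following facts.

**(F1)** [11] If some feasible law has finite divergence from $p_0$, then $P^\star$ exists and is unique. Every feasible $P$ then satisfies $\mathrm{KL}(P\|P^\star)\le\mathrm{KL}(P\|p_0)-K$.

**(F2)** [8, Theorem 1] Let $Y\sim\mathcal N(0,R)$, where $R$ has identity diagonal blocks and $mI\preceq R\preceq MI$. For $f_i\ge0$,

$$\prod_i(\mathbb E_\gamma f_i^m)^{1/m}\le\mathbb E\prod_if_i(Y_i)\le\prod_i(\mathbb E_\gamma f_i^M)^{1/M}.$$

**(F3)** [22] If $q$ has a density, the Brenier map $T=\nabla\phi$ from $\gamma$ to $q$ satisfies $\gamma(z)=q(T(z))\det\nabla^2\phi(z)$ almost everywhere. Here $\phi$ is convex and $\nabla^2\phi$ is the absolutely continuous part of its distributional Hessian.

**(F4)** (Föllmer; see [21].) In (8), $F_i$ is nondecreasing and $D_i=\frac12\int_0^1F_i(t)\,dt$.

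**(F5)** [27] $W_2^2(P,\gamma)\le2\,\mathrm{KL}(P\|\gamma)$.

**(F6)** [17] For some $\delta_0>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs (YES) from 5-regular graphs in which every 3-coloring leaves at least a $\delta_0$ fraction of edges monochromatic (NO).

**(F7)** [25] If a two-prover game has value at most $1-\delta$, its $\ell$-fold parallel repetition has value at most $\beta^\ell$. Here $\beta<1$ depends only on $\delta$ and the number of answers.

## B Proofs for the bridge cost

Let $\psi(x)=x-1-\log x\ge0$. We apply it to positive definite matrices through their eigenvalues.

**Lemma B.1.** *Let $q$ be centered with $\mathrm{KL}(q\|\gamma)<\infty$, and let $T$ be its Brenier map. Let $Z(t)$ be a standard Brownian motion, and put $Z=Z(1)$ and $g=T(Z)-Z$. There is an adapted process of symmetric positive definite matrices $H(t)$ such that*

$$g=\int_0^1(H(t)-I)\,dZ(t),\qquad \frac12\mathbb E|g|^2+\int_0^1\mathbb E\operatorname{tr}\psi(H(t))\,dt\le\mathrm{KL}(q\|\gamma). \tag{10}$$

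*Proof.* Finite divergence gives $T\in L^2(\gamma)$. So $u(t,x)=\int T(x+\sqrt{1-t}\,z)\,\gamma(dz)$ is smooth for $0<t<1$. The process $u(t,Z(t))$ is an $L^2$ martingale from $0$ to $T(Z)$. Itô's formula gives the representation with $H(t)=\nabla_xu(t,Z(t))$.

The matrix $\nabla_xu$ is the heat convolution of the distributional Hessian of $\phi$, which is a positive semidefinite matrix measure. Hence $H(t)$ is symmetric and $H(t)\succeq\mathbb E[\nabla^2\phi(Z)\mid Z(t)]$. By (F3),

$$\log\frac{dq}{d\gamma}(T(Z))=\frac12|g|^2+\langle Z,g\rangle-\log\det\nabla^2\phi(Z). \tag{11}$$

In particular, the last term is integrable. Concavity of $\log\det$ now shows that $H(t)\succ0$ and $\mathbb E\log\det H(t)\ge\mathbb E\log\det\nabla^2\phi(Z)$. The Itô isometry gives $\mathbb E\langle Z,g\rangle=\int_0^1\mathbb E\operatorname{tr}(H(t)-I)\,dt$. Taking expectations in (11) proves (10). □

*Proof of Theorem 2.1.* **Removing the means.** We have $\log(d\bar p_0/dp_0)=\langle R^{-1}\bar y,S\theta\rangle-K_0$. Thus every feasible $P$ satisfies

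$$\mathrm{KL}(P\|p_0)=K_0+\mathrm{KL}(P\|\bar p_0). \tag{12}$$

After a translation, it suffices to prove (6) for centered targets.

**Reduction to displacements.** Let $\mathcal L$ be the law of $X=(T_i(Z_i))_i$. Then

$$\mathrm{KL}(P^{\mathrm B}\|p_0)=\mathrm{KL}(\mathcal L\|\mathcal N(0,R))=\mathrm{KL}(\mathcal L\|\otimes_iq_i)+D+\tfrac12\mathbb E\,X^\top(R^{-1}-I)X+\tfrac12\log\det R.$$

By data processing, $\mathrm{KL}(\mathcal L\|\otimes_iq_i)\le\mathrm{KL}(\mathcal N(0,R)\|\gamma)=-\frac12\log\det R$.

Write $X=Z+g$. We have $\mathbb E\,Z^\top(R^{-1}-I)Z=\operatorname{tr}(I-R)=0$. The $i$th block of $(R^{-1}-I)Z$ is centered and uncorrelated with $Z_i$, so it is independent of $g_i$. The cross term therefore vanishes too.

Put $B=R-I$ and $b=(M-1)(1-m)$. Start from $(MI-R)(R-mI)\succeq0$. Multiplying it by $R^{-1}$, or taking its diagonal blocks, gives respectively

$$R^{-1}-I\preceq\frac{bI-B}{Mm},\qquad (B^2)_{ii}\preceq bI. \tag{13}$$

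Consequently,

$$\mathrm{KL}(P^{\mathrm B}\|p_0)\le D+\frac{b\,\mathbb E|g|^2-\mathbb E\,g^\top Bg}{2Mm}. \tag{14}$$

**Correlations between displacements.** Realize $Z$ as the endpoint of a Brownian motion with covariance $R$, and apply Lemma B.1 to each block. For $i\ne j$ we have $R_{ij}=B_{ij}$, so the Itô isometry gives

$$\mathbb E\langle g_i,B_{ij}g_j\rangle=\int_0^1\mathbb E\operatorname{tr}\big[(H_i-I)B_{ij}(H_j-I)B_{ji}\big]dt.$$

Let $(x_\alpha,u_\alpha)$ and $(y_\beta,w_\beta)$ be orthonormal eigenpairs of $H_i$ and $H_j$. The trace equals $\sum_{\alpha,\beta}(x_\alpha-1)(y_\beta-1)\langle u_\alpha,B_{ij}w_\beta\rangle^2$. For positive $x$ and $y$,

$$(x-1)(y-1)=\psi(xy)-\psi(x)-\psi(y)\ge-\psi(x)-\psi(y).$$

So the trace is at least $-\operatorname{tr}[\psi(H_i)B_{ij}B_{ji}]-\operatorname{tr}[\psi(H_j)B_{ji}B_{ij}]$. Sum over $i\ne j$, and use (13) and then (10):

$$-\mathbb E\,g^\top Bg\le2b\sum_i\int_0^1\mathbb E\operatorname{tr}\psi(H_i)\,dt\le b\,\big(2D-\mathbb E|g|^2\big).$$

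The right side of (14) is therefore at most $(1+\frac b{Mm})D=\Gamma D/M$. By (F1), the bridge exists.

**The lower bound.** By (F2), $\mathbb E_{p_0}\prod_ir_i(S_i\theta)^{1/M}\le1$. The entropy inequality under $P^\star$ gives $D/M\le K$. This proves (6). The remaining claims follow from (6), $\Gamma\ge1$ and (F1). □

## C Proofs for the surrogate and the sampler

We may assume that $P$ is feasible with $\mathrm{KL}(P\|p_0)<\infty$.

*Proof of Theorem 3.1.* Let $Z_\Pi$ be the normalizer in (3). By (F2), $Z_\Pi\le1$. It is positive because $P^\star\ll\bar p_0$ and each $r_i(S_i\theta)$ is positive $P^\star$-almost surely. Feasibility gives

$$\mathrm{KL}(P\|\Pi)=\mathrm{KL}(P\|\bar p_0)-\frac DM+\log Z_\Pi.$$

With (12), this proves (7). Now take $P=P^\star$ and use $K_0+D/M\ge K/\Gamma$. □

*Proof of Theorem 3.2.* By (12), assume that the targets are centered. Also assume that each $\mathrm{err}_i$ is finite.

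Let $\mathbb P$ be the law, at the grid times, of a Brownian bridge from $0$ to $\theta\sim P$. Let $\mathbb W$ be the same law for $p_0$, which is a Gaussian random walk. Then $\mathrm{KL}(\mathbb P\|\mathbb W)=\mathrm{KL}(P\|p_0)$. Let $\widehat{\mathbb P}$ be the law of the chain (9).

Write $\hat v_{il}=\hat v_i(t_l,S_i\theta_l)$ and $u_l=\frac1M\sum_iS_i^\top\hat v_{il}$. Since $R\preceq MI$, we have $|u_l|^2\le\frac1M\sum_i|\hat v_{il}|^2$. Hence

$$\log\frac{d\widehat{\mathbb P}}{d\mathbb W}=\sum_l\Big[\langle u_l,\theta_{l+1}-\theta_l\rangle-\frac{\Delta_l}2|u_l|^2\Big]\ge\frac1M\sum_{i,l}\Big[\langle\hat v_{il},S_i(\theta_{l+1}-\theta_l)\rangle-\frac{\Delta_l}2|\hat v_{il}|^2\Big].$$

Under $\mathbb P$, the path $(S_i\theta_l)_l$ has the law of $(y_{t_l})_l$. Given its current value, its next increment has mean $\Delta_lv_i(t_l,y_{t_l})$. So the bracket indexed by $(i,l)$ has expectation

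$$\frac{\Delta_l}2\Big(F_i(t_l)-\mathbb E\big|(\hat v_i-v_i)(t_l,y_{t_l})\big|^2\Big).$$

By (F4), these expectations sum over $l$ to $D_i-\mathrm{err}_i$. Data processing gives

$$\mathrm{KL}(P\|\widehat P)\le\mathrm{KL}(\mathbb P\|\widehat{\mathbb P})\le\mathrm{KL}(P\|p_0)-\frac1M\sum_i(D_i-\mathrm{err}_i).$$

We conclude as in Theorem 3.1. □

## D Proofs for the computational threshold

### D.1 Encoding a graph in slices

For a finite set $\mathcal I$, the cube $\mathcal I^k$ has $N=k|\mathcal I|$ slices $\{w:w_s=x\}$, arranged in $k$ stacks. We will mark a set $\mathcal A$ of *active* voxels. Each slice receives a list of $\pm1$ patterns on its active voxels, extended by zero elsewhere.

A *selection* $\xi$ picks, for each slice, either a listed pattern or the zero pattern. We write $\xi_{w,s}$ for the value at $w$ of the stack-$s$ slice through $w$.

**Lemma D.1.** *Fix $k\ge3$ and $\epsilon_0>0$. From a graph as in (F6), we can build such a system in polynomial time. All slices have the same constant number of active voxels and the same constant list length. Moreover:*

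*(YES) There is a random $x\in\{\pm1\}^{\mathcal A}$ whose restriction to each slice is uniform on that slice's list.*

*(NO) Every selection satisfies $\big|\sum_{w\in\mathcal A}\xi_{w,s}\xi_{w,t}\big|\le\epsilon_0|\mathcal A|$ for all $s\ne t$.*

*Proof.* **The game.** Let the graph be $(\mathcal V,\mathcal E)$. One prover receives a uniform edge and gives its endpoints two distinct colors. The other receives a uniform endpoint of that edge and colors it. They win if they agree. In the NO case the value is at most $1-\delta_0/2$. By (F7), there is a constant $\ell$ for which the $\ell$-fold repetition has value at most $\epsilon_0$.

**The voxels.** A *test* is a tuple $\omega=(\mathbf v,\mathbf e^1,\dots,\mathbf e^k,f)$. Here $\mathbf v\in\mathcal V^\ell$, each $\mathbf e^s\in\mathcal E^\ell$ satisfies $v_j\in e^s_j$ for all $j$, and $f:\{1,2,3\}^\ell\to\{\pm1\}$ is arbitrary. For each $s$ and $\mathbf e$, exactly $J=2^\ell\,5^{\ell(k-1)}\,2^{3^\ell}$ tests have $\mathbf e^s=\mathbf e$. For each value of $\mathbf e^1$, number its tests bijectively by $\iota(\omega)\in\mathbb Z_J$.

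Set $\mathcal I=\mathcal E^\ell\times\mathbb Z_J$. The voxel $((\mathbf e^1,\alpha_1),\dots,(\mathbf e^k,\alpha_k))$ *carries* $\omega$ if $\omega$ has these edge tuples and $\iota(\omega)=\alpha_1+\dots+\alpha_k$. A voxel carries at most one test, and it is active if it carries one. Each test is carried by $J^{k-1}$ voxels, and each slice has $J^{k-1}$ active voxels.

**The lists.** Consider a slice indexed by $(\mathbf e,\alpha)$. Its list is indexed by a sign $\tau$ and a tuple $\lambda$ of proper colorings of the individual edges $e_1,\dots,e_\ell$. There are $2\cdot6^\ell$ choices. At a voxel carrying $\omega$, the pattern has value $\tau f(\lambda(\mathbf v))$, where $\lambda(\mathbf v)=(\lambda_j(v_j))_j$.

**YES.** Let $\chi$ be a proper coloring. Draw a uniform sign $\tau$ and uniform color permutations $\pi_1,\dots,\pi_\ell$, all independent. At a voxel carrying $\omega$, put $x_w=\tau f(\pi_1\chi(v_1),\dots,\pi_\ell\chi(v_\ell))$. On any slice, this is the pattern of a uniform pair $(\tau,\lambda)$.

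**NO.** Draw a uniform active voxel. Its test is uniform. Since $k\ge3$, the pair $(\alpha_s,\alpha_t)$ is independent of the test, and we condition on it. The two slices through the voxel are then determined by $\mathbf e^s$ and $\mathbf e^t$.

Let $\lambda_{\mathbf e^s}$ and $\lambda'_{\mathbf e^t}$ be their selected colorings, chosen arbitrarily for zero patterns. Averaging over $f$ bounds the absolute correlation by

$$\Pr\big[\lambda_{\mathbf e^s}(\mathbf v)=\lambda'_{\mathbf e^t}(\mathbf v)\big].$$

By regularity, $(\mathbf e^s,\mathbf v)$ is a question pair of the repeated game. Given $\mathbf v$, the tuple $\mathbf e^t$ is independent of $\mathbf e^s$, so the second prover can draw it privately. The displayed probability is thus at most $\epsilon_0$. □

### D.2 The bridge instance

**The prior.** We use a rational $k\times k$ correlation matrix $R_0$ whose only eigenvalues are $m$ and $M$, with $R_0\mathbf 1=M\mathbf 1$. For the three-stack problem, take $k=3$ and $R_0=(\mathbf 1\mathbf 1^\top+\sigma^2I)/(1+\sigma^2)$.

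For general $(m,M)$, take $k\ge4$ a power of two, and $j/k\in(0,1)$ close to $(1-m)/(M-m)$. Let $V$ be the orthogonal projection onto $j$ columns of the Sylvester–Hadamard matrix, including $\mathbf 1$. Its diagonal entries equal $j/k$. Set $R_0=(1-uj/k)I+uV$ for a rational $u$ slightly below $M-m$. Its two eigenvalues can be placed inside $[m,M]$, arbitrarily near the endpoints. After halving $\epsilon$, we may rename them $m$ and $M$.

Each voxel $w$ has readings $Y_w\sim\mathcal N(0,R_0)$, independently across voxels. A stack-$s$ slice observes $Y_{w,s}$ at each of its voxels. This defines $R$.

We work with the law of $Y$ and also write $p_0$ for $\mathcal N(0,R)$. Passing from $\theta$ to $Y$ preserves $K$ and $\mathrm{KL}(P^\star\|\Pi_\varphi)$. It can only decrease $\mathrm{KL}(Q\|p_0)$.

**The targets.** Fix an integer $a$ and a rational $\eta\in(0,1]$. Let $\nu_i$ be the law of $a\xi_i+z$, where $\xi_i$ is uniform on the $i$th list and $z\sim\gamma$ is independent. Set

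$$q_i=(1-\eta)\gamma+\eta\nu_i.$$

In the three-stack problem, these are the noised versions of the same mixtures with amplitude $a\sqrt{1+\sigma^2}$.

Put $A=k|\mathcal A|=\Theta(N)$, $c=\Gamma/M$ and $U=a^2A/(2M)$. Let $|y|_{\mathcal A}$ be the Euclidean norm of the active readings, and let

$$|y|_*^2=\sum_{w\in\mathcal A}y_w^\top R_0^{-1}y_w\le|y|^2_{\mathcal A}/m.$$

Since $R_0^{-1}=((M+m)I-R_0)/(Mm)$, its diagonal entries equal $c$. Its other entries have size at most $1/(Mm)$. Put $\epsilon_1=k\epsilon_0/(Mm)$. In the NO case, a selection with a fraction $p$ of nonzero slices satisfies

$$|\xi|_*^2\ge A(cp-\epsilon_1). \tag{15}$$

Applying (F5) to the whitened active readings gives, for every law $P$,

$$\big(\mathbb E_P|Y|_*^2\big)^{1/2}\le\sqrt A+\sqrt{2\,\mathrm{KL}(P\|p_0)}. \tag{16}$$

**Lemma D.2.** *Fix $\eta$ and $\delta>0$. The following hold for all sufficiently small $\epsilon_0$ and large $a$, independently of the graph.*

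*(YES) Some law $P_1$ with marginals $\nu_i$ has $\mathrm{KL}(P_1\|p_0)\le U$. Consequently $K\le\eta U$.*

*(NO) $K\ge(1-\delta)\Gamma\eta U$.*

*Proof.* In the YES case, draw $x$ from Lemma D.1. Draw $Y\sim p_0$ independently, and shift each active $Y_w$ by $ax_w\mathbf 1$. The resulting law $P_1$ has marginals $\nu_i$. For fixed $x$, the shifted Gaussian has divergence $\frac12a^2|\mathcal A|\,\mathbf 1^\top R_0^{-1}\mathbf 1=U$. Convexity gives both claims, since $(1-\eta)p_0+\eta P_1$ is feasible.

In the NO case, draw $Y\sim P^\star$. For each slice, draw the mixture component $\xi_i$ from its conditional law given $Y_i$. Then $Y_i-a\xi_i\sim\gamma$, and $\xi_i\ne0$ with probability $\eta$. By (15), (16) and the triangle inequality in $L^2$,

$$\sqrt{2K}\ge\sqrt A\,\big(a\sqrt{c\eta-\epsilon_1}-1-m^{-1/2}\big).$$

The claim follows because $\Gamma\eta U=c\eta a^2A/2$. □

### D.3 Proof of Theorem 4.1

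Below, implied constants may depend on $m$, $M$ and $\epsilon$, but not on the graph. We may assume $N$ is large.

**Part (a).** Apply Lemma D.2 with $\eta=1$ and $\delta\Gamma<\epsilon$, and use (F6).

**Part (b).** Choose $\eta=\delta$ with $(1+\epsilon\Gamma)(1-\delta)^2>1$. Suppose the algorithm returns potentials with the stated guarantee. They take finitely many values and so are bounded. Let $Z_\varphi$ be the normalizer in (2). Then

$$G:=\sum_i\mathbb E_{q_i}\varphi_i-\log Z_\varphi=K-\mathrm{KL}(P^\star\|\Pi_\varphi)\ge(\Gamma^{-1}+\epsilon)K-1\ge-1. \tag{17}$$

*Step 1: tails of the potentials.* For the analysis, add constants so that $\mathbb E_\gamma e^{m\varphi_i}=1$. Our test will not depend on these constants. By (F2), $\log Z_\varphi\ge0$.

The positive part $\varphi_i^+$ has an exponential tail under $\gamma$. The density $d\nu_i/d\gamma$ is bounded in $L^2(\gamma)$, because the shifts have bounded length. So $\varphi_i^+$ has second moment $O(1)$ under both $\gamma$ and $\nu_i$.

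By (17), $\sum_i\mathbb E_{q_i}\varphi_i\ge-1$, and therefore $\sum_i\mathbb E_{q_i}|\varphi_i|=O(N)$. The same bound holds under $\gamma$ and under the $\nu_i$, since $0<\eta<1$.

*Step 2: a statistic we can estimate.* Draw $z_i\sim\gamma$ and set $\bar\varphi_i=\max\{\varphi_i,\ \varphi_i(z_i)-N^4\}$. With probability $1-o(1)$, we have $|\varphi_i(z_i)|\le N^2$ for all $i$. Fix such a draw. Each $\bar\varphi_i$ has second moment $O(N^8)$ under $\gamma$ and $q_i$. Polynomially many samples therefore estimate

$$\Sigma=\sum_i\big(\mathbb E_{q_i}\bar\varphi_i-\mathbb E_\gamma\bar\varphi_i\big)$$

to within one, with probability $1-o(1)$.

*Step 3: truncation is harmless.* Put $h=\sum_i\varphi_i(Y_i)-\log Z_\varphi$ and $\bar h=\sum_i\bar\varphi_i(Y_i)-\log Z_\varphi$. Let $\Omega$ be the event that no potential is truncated. Take $P=p_0$, or $P=P_1$ in the YES case.

Step 1 and Markov's inequality give $P(\Omega^c)=O(N^{-3})$. Since $\bar h\le\sum_i\varphi_i^+$, Cauchy–Schwarz gives $\mathbb E_P[\bar h\mathbf 1_{\Omega^c}]\le O(N^{-1/2})$. On $\Omega$ we have $\bar h=h$, and $\mathbb E_{p_0}e^{h\mathbf 1_\Omega}\le2$. The entropy inequality now yields

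$$\mathbb E_P\bar h\le\mathrm{KL}(P\|p_0)+1. \tag{18}$$

*Step 4: the statistic separates the cases.* Let $\bar G=\sum_i\mathbb E_{q_i}\bar\varphi_i-\log Z_\varphi$. Then $\bar G\ge G$ and $\Sigma=\bar G-\mathbb E_{p_0}\bar h$. In the NO case, (17), (18) and Lemma D.2 give

$$\Sigma\ge(1+\epsilon\Gamma)(1-\delta)\,\eta U-2.$$

In the YES case, $\bar G=(1-\eta)\mathbb E_{p_0}\bar h+\eta\,\mathbb E_{P_1}\bar h$, because $\bar h$ is a sum of slice terms. Hence

$$\Sigma=\frac{\eta}{1-\eta}\big(\mathbb E_{P_1}\bar h-\bar G\big)\le\frac{\eta}{1-\eta}(U+2).$$

By the choice of $\eta=\delta$, the first bound exceeds the second by a constant multiple of $N$. Estimating $\Sigma$ thus decides (F6) with bounded error.

**Part (c).** Take $\eta=1$ and $\epsilon_1\le\epsilon/(2M)$. Define

$$\Lambda(y)=|y|_*+m^{-1/2}\min_\xi|y-a\xi|_{\mathcal A},$$

where $\xi$ ranges over selections without zero patterns. The minimization splits over slices, so $\Lambda$ can be evaluated in polynomial time. In the NO case, (15) gives

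$$\Lambda(y)\ge a\sqrt{A\big(c-\epsilon/(2M)\big)}\qquad\text{for every } y.$$

In the YES case, $\mathrm{KL}(Q\|p_0)\le(\Gamma-\epsilon)U$. Consider the distance from the active readings of a slice to its scaled list. This function is 1-Lipschitz, and its $L^2(q_i)$ norm is at most $\sqrt{A/N}$. Its $L^2$ norm under $Q$ is therefore at most $\sqrt{A/N}+1\le2\sqrt{A/N}$. Together with (16), this gives

$$\mathbb E_Q\Lambda\le\sqrt A\,\big(a\sqrt{c-\epsilon/M}+1+2m^{-1/2}\big).$$

For large $a$, this is below the NO bound by a constant factor. By Markov's inequality, a sample has $\Lambda$ below the midpoint of the two bounds with constant probability. That never happens in the NO case. Repeating the test decides (F6) with bounded error. □
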